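# A short proof of identification-robust inference with weak genetic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelian randomization within a single gene region (*cis*-MR) must work with many correlated variants whose effects on the exposure may be small. Patel, Gill, Newcombe and Burgess take the leading principal components of the variants as instruments. Their main theorem states that the Anderson–Rubin, Lagrange multiplier and conditional likelihood ratio statistics then keep their usual conditional null distributions. Its proof rests on the asymptotic theory of estimated factor loadings. This paper gives a short proof that needs none of that theory. The statistics depend only on the span of the estimated loadings, and one singular value inequality shows that this span has an explicit basis which can be exchanged for the true loadings. The argument allows the reference sample to overlap with the association studies, and it applies to both weak and strong factor associations.

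**Keywords:** *cis*-Mendelian randomization, principal components, weak instruments

## 1 Introduction

In *cis*-MR, variants from the region that encodes a drug target serve as instrumental variables for an exposure. These variants are numerous and strongly correlated, so it is natural to summarise them by a few factors. The factors are chosen without reference to the exposure, and may therefore be weak instruments.

Patel et al. (2020) address this problem by computing the statistics of Anderson and Rubin (1949), Kleibergen (2005) and Moreira (2003) from estimated factors. Their Theorem 2, which we take as their main theorem, gives the asymptotic null distributions. The proof, the only one known to us, follows Bai and Ng (2010). It expands each estimated loading about a random rotation of the true loading, and bounds seven remainder terms with the help of five preparatory lemmas. These steps draw in turn on Lemmas A.1, A.3, B.1 and B.3 of Bai (2003).

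For fixed instruments, the null distributions come from a classical Gaussian calculation (Moreira, 2003), which Wang and Kang (2022) adapt to summary data. Kapetanios, Khalaf and Marcellino (2016) study factor-based versions of the tests with individual-level data. The Gaussian calculation alone does not prove the theorem, for two reasons. First, the estimated loadings may depend on the association estimates through sample overlap. Secondly, the theorem describes the conditioning variable in terms of the true loadings.

Bai and Ng (2020, 2023) have shortened the theory of estimated loadings by working with matrix norms, although they do not consider these tests. Their route still passes through an expansion of the eigenvector equation, the limits of the sample eigenvalues, and a comparison of rotation matrices.

In this paper, all three of those steps are removed. We project the true factors onto the leading singular space of the genotype matrix, and regress the genotypes on the result. The coefficients form a basis for the span of the estimated loadings, and their error is a single term that can be bounded directly.

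The ingredients have earlier sources. The basis equals the estimated loading matrix transformed by the matrix $H_{NT,3}$ of Bai and Ng (2020), and our bound on the idiosyncratic errors follows their Lemma 1. The singular value inequality is standard in low-rank approximation; see Drineas and Ipsen (2019). Our contribution is to show that these facts, with an invariance of the statistics, are enough. The same lemmas also give a brief proof of Theorem 1 of Patel et al., on point estimation, and we keep their numbering of the two theorems. We do not treat their approximation for tests after factor selection.

We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector and the operator norm of a matrix, and $A\succeq B$ when $A-B$ is positive semidefinite. Matrix square roots are symmetric. The letters $c$ and $C$ denote positive constants, $a_n=\Theta(b_n)$ means $cb_n\le a_n\le Cb_n$ for large $n$, and 'w.p.a.1' abbreviates 'with probability approaching 1'. All proofs are in the Supplementary Material, where Sections A and C prove the main theorem.

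## 2 Summary data and the factor model

Let $Z$ be a vector of $p$ standardised variants with correlation matrix $\rho=\mathbb E[ZZ']$. Their associations with the exposure and the outcome are the $p$-vectors $\beta_X$ and $\beta_Y$, and the causal effect $\theta_0$ satisfies

$$\beta_Y=\theta_0\beta_X.\tag{1}$$

### 2.1 Association estimates

The associations are estimated in two studies, each with a sample size of order $n$.

**Assumption 1** (summary data). *The estimates $\hat\beta_X\sim N(\beta_X,\Sigma_X)$ and $\hat\beta_Y\sim N(\beta_Y,\Sigma_Y)$ are independent, with known covariance matrices. One of the following holds.*

*(a) The eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[c/n,\,C/n]$.*

*(b) Each of $\Sigma_X$ and $\Sigma_Y$ has the form $D\rho D$, where $D$ is a diagonal matrix of standard errors lying in $[c/\sqrt n,\,C/\sqrt n]$.*

Patel et al. write $\Sigma_X=\Theta(1/n)$ and $\Sigma_Y=\Theta(1/n)$. Their Lemma 3 uses this in sense (a), whereas their formula for the covariances leads to (b). The two differ, because $\rho$ has eigenvalues of order $p$ in a factor model. We prove the main theorem under both.

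We denote the sampling errors by $\varepsilon_X=\hat\beta_X-\beta_X$ and $\varepsilon=\hat\beta_Y-\theta_0\hat\beta_X$.

### 2.2 Factor structure

The variants satisfy $Z=\Lambda f+e$. Here $\Lambda$ is a non-random $p\times r$ matrix of loadings, $f$ is a vector of $r$ factors, and $r$ is fixed and known. A reference sample of size $m=\Theta(n)$ is generated by independent copies $(f_i,e_i)$ of $(f,e)$. Its $m\times p$ genotype matrix is

$$z=F\Lambda'+U,\tag{2}$$

where $F$ has rows $f_i'$ and $U$ has rows $e_i'$.

**Assumption 2** (approximate factor model).

*(i) $\mathbb E\Vert f\Vert^4\le C$, $\mathbb E[ff']=\Sigma_F$ and $\Lambda'\Lambda/p\to\Sigma_\Lambda$, where $\Sigma_F$ and $\Sigma_\Lambda$ are fixed and positive definite.*

*(ii) $\mathbb E[fe']=0$, the entries of $e$ have fourth moments at most $C$, and the entries $\tau_{kl}$ of $\Sigma_e=\mathbb E[ee']$ satisfy $\sum_{k,l}|\tau_{kl}|\le Cp$.*

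*(iii) For $v\in\{\varepsilon_X,\varepsilon\}$, the variables $\xi_i=\sqrt n\,e_i'v$ satisfy*

$$|\mathbb E\xi_i|\le C,\qquad \operatorname{Var}(\xi_i)\le Cp,\qquad \mathbb E\Big\Vert\sum_{i=1}^m f_i(\xi_i-\mathbb E\xi_i)\Big\Vert\le C\sqrt{mp}.$$

These conditions follow from those of Patel et al., who maintain Assumptions A–F of Bai (2003) for independent, identically distributed individuals. Parts (i) and (ii) come from Bai's Assumptions A–C, apart from $\mathbb E[fe']=0$. That is forced by his Assumptions D and F, since a sum of i.i.d. vectors divided by the square root of the sample size is bounded in probability only if the vectors are centred. Part (iii) follows from Assumption S0(i)–(iii) of Patel et al., which governs sample overlap.

### 2.3 Size of the genetic associations

**Assumption 3** (many weak associations). *As $n,p\to\infty$, we have $p=\Theta(n)$, $\Vert\beta_X\Vert=O(1)$ and $\beta_X'\Sigma_e\beta_X=O(1)$.*

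The last condition is not a new restriction. It follows from Assumption 2(ii) when the entries of $\beta_X$ are $O(p^{-1/2})$, as Theorem 2 of Patel et al. requires. It also follows from $\Vert\beta_X\Vert=O(1)$ and Bai's Assumption E, which bounds the absolute row sums of $\Sigma_e$.

## 3 Conditional inference with estimated factors

### 3.1 Estimated loadings

The columns of $\hat\Lambda$ are orthogonal eigenvectors of $z'z/m$ for its $r$ largest eigenvalues, scaled so that $\hat\Lambda'\hat\Lambda=pI_r$. Patel et al. also work with a known $\rho$, and their supplement scales $\hat\Lambda$ differently. Section D shows that our proof covers both versions.

For a $p\times r$ matrix $W$, using $W'Z$ as instruments reduces the summary data to

$$x=W'\hat\beta_X,\qquad g=W'\varepsilon,\qquad A=W'\Sigma_XW,\qquad B=W'\Sigma_YW.\tag{3}$$

The procedures below are functions of these four quantities, and are computed in practice with $W=\hat\Lambda$.

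### 3.2 Point estimation with strong factors

Let $g(\theta)=g-(\theta-\theta_0)x=W'(\hat\beta_Y-\theta\hat\beta_X)$ and $\Omega(\theta)=B+\theta^2A$. With $W=\hat\Lambda$, the F-LIML estimator $\hat\theta_F$ minimises $Q(\theta)=g(\theta)'\Omega(\theta)^{-1}g(\theta)$. Its estimated variance is $\hat V=(x'\Omega(\hat\theta_F)^{-1}x)^{-1}$.

**Theorem 1** (estimation with strong instruments). *Under Assumptions 1(a), 2 and 3 and Equation (1), if $\Vert\Lambda'\beta_X\Vert\to\infty$, then $\hat V^{-1/2}(\hat\theta_F-\theta_0)\overset{D}{\to}N(0,1)$.*

This includes the rate $\Lambda'\beta_X=\Theta(p^{1/2})$ of Patel et al. Case (a) is needed here: in case (b) the factors are always weak instruments, and the conclusion can fail (Section B).

### 3.3 Identification-robust tests

To test $\mathcal H_0:\theta=\theta_0$, put $\Omega=\Omega(\theta_0)$ and $\Psi=A-\theta_0^2A\Omega^{-1}A=(A^{-1}+\theta_0^2B^{-1})^{-1}$, and define

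$$S(W)=\Omega^{-1/2}g,\qquad T(W)=-\Psi^{-1/2}\big(x+\theta_0A\Omega^{-1}g\big).$$

For $a,b,t\ge0$, let

$$\psi(a,b,t)=\tfrac12\Big(a+b-t+\sqrt{(a+b-t)^2+4at}\Big).$$

With $\bar S=S(\hat\Lambda)$ and $\bar T=T(\hat\Lambda)$, the three statistics of Patel et al. are

$$\text{F-AR}=\Vert\bar S\Vert^2,\qquad \text{F-LM}=\frac{(\bar S'\bar T)^2}{\Vert\bar T\Vert^2},\qquad \text{F-CLR}=\psi\big(\text{F-LM},\ \text{F-AR}-\text{F-LM},\ \Vert\bar T\Vert^2\big).$$

The conditioning variable is the counterpart of $\bar T$ built from the true loadings. For any non-random invertible $r\times r$ matrix $H$, let

$$\mathcal Z_T=T(\Lambda H'^{-1})\sim N(\Psi^{-1/2}G,\,I_r),\qquad G=-H^{-1}\Lambda'\beta_X,$$

where $\Psi$ is evaluated at $W=\Lambda H'^{-1}$.

**Theorem 2** (identification-robust test statistics). *Under Assumptions 1–3, Equation (1) and $\mathcal H_0$, there are chi-square variables $\chi_1^2$ and $\chi_{r-1}^2$, defined for each large $n$, such that $\chi_1^2$, $\chi_{r-1}^2$ and $\mathcal Z_T$ are mutually independent and*

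*(i) $\text{F-AR}=\chi_1^2+\chi_{r-1}^2+o_P(1)$;*

*(ii) $\text{F-LM}=\chi_1^2+o_P(1)$;*

*(iii) $\text{F-CLR}=\psi(\chi_1^2,\chi_{r-1}^2,\mathcal Z_T'\mathcal Z_T)+o_P(1)$.*

*In particular, conditional on $\mathcal Z_T$, the statistics are asymptotically distributed as $\chi_r^2$, $\chi_1^2$ and $\psi(\chi_1^2,\chi_{r-1}^2,\mathcal Z_T'\mathcal Z_T)$, respectively.*

The law of $\mathcal Z_T$ may change with $n$. The final statement means that the bounded Lipschitz distance between the conditional law of each statistic and its stated limit tends to zero in probability. When $r=1$, we set $\chi_0^2=0$.

Patel et al. also assume that $\Lambda'\beta_X=\Theta(1)$ and that every entry of $\beta_X$ is $\Theta(p^{-1/2})$, so their theorem is a special case. Their proof takes a data-dependent $H$. This does not affect the limits, since $\mathcal Z_T'\mathcal Z_T$ has the same value for every invertible $H$, random or not (Section A.1).

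## 4 Conclusion

The identification-robust tests use the estimated loadings only through their span. To justify them, it is enough to find one basis of that span which is close to the true loadings, and least squares supplies such a basis. Individual eigenvalues, eigenvectors and loadings never have to be studied. Tests that screen factors one at a time do depend on the individual eigenvectors, and lie outside this argument.

---

# Supplementary Material

## A Preparatory lemmata

### A.1 Change of basis

Replacing $W$ by $WM$, for an invertible $M$, turns $(x,g,A,B)$ into $(M'x,M'g,M'AM,M'BM)$. This leaves $Q(\theta)$ and $\hat V$ unchanged. It multiplies $S$ and $T$, respectively, by the orthogonal matrices

$$(M'\Omega M)^{-1/2}M'\Omega^{1/2}\qquad\text{and}\qquad(M'\Psi M)^{-1/2}M'\Psi^{1/2}.$$

These two matrices may differ. However, if $M$ is a positive multiple of an orthogonal matrix $J$, then both equal $J'$, and all three test statistics are unchanged.

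### A.2 Moment bounds

We use the inequality of von Bahr and Esseen (1965): independent centred real variables $Y_i$ satisfy $\mathbb E|\sum_iY_i|^q\le2\sum_i\mathbb E|Y_i|^q$ for $1\le q\le2$.

**Lemma 1.** *(i) $F'F/m\overset{P}{\to}\Sigma_F$; (ii) $\Vert U\Vert=o_P(n)$; (iii) $\Vert Uv\Vert=O_P(\sqrt n)$ and $\Vert F'Uv\Vert=o_P(n)$ for $v\in\{\hat\beta_X,\varepsilon\}$.*

Proof. Part (i) follows from Chebyshev's inequality. For Part (ii), the entry $(U'U)_{kl}$ is a sum of $m$ independent terms with mean $\tau_{kl}$ and bounded variance. Since $|\tau_{kl}|\le C$,

$$\mathbb E\Vert U\Vert^4\le\sum_{k,l}\mathbb E\big[(U'U)_{kl}^2\big]\le\sum_{k,l}\big(m^2\tau_{kl}^2+Cm\big)=O(n^3).$$

For Part (iii), it suffices to treat $\varepsilon_X$, $\varepsilon$ and $\beta_X$. For the first two, $Uv$ has entries $\xi_i/\sqrt n$, so Assumption 2(iii) gives $\mathbb E\Vert Uv\Vert^2=O(n)$ and $\mathbb E\Vert F'Uv\Vert=O(\sqrt n)$.

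For the third, $\mathbb E\Vert U\beta_X\Vert^2=m\beta_X'\Sigma_e\beta_X=O(n)$. The terms of $F'U\beta_X=\sum_if_ie_i'\beta_X$ are independent and centred, and by Hölder's inequality

$$\mathbb E\Vert fe'\beta_X\Vert^{4/3}\le(\mathbb E\Vert f\Vert^4)^{1/3}(\beta_X'\Sigma_e\beta_X)^{2/3}=O(1).$$

The von Bahr–Esseen inequality, applied to each coordinate, gives $F'U\beta_X=O_P(n^{3/4})$. $\square$

### A.3 A basis for the estimated loadings

**Lemma 2.** *W.p.a.1, there is a $p\times r$ matrix $L$ with the same column space as $\hat\Lambda$ such that $\Vert L-\Lambda\Vert=o_P(\sqrt p)$ and $(L-\Lambda)'v=o_P(1)$ for $v\in\{\hat\beta_X,\varepsilon\}$.*

Proof. The columns of $\hat\Lambda/\sqrt p$ are $r$ leading right singular vectors of $z$. Let $P$ be the orthogonal projection onto the span of the corresponding left singular vectors, and put $R=(I-P)F$.

The norm $\Vert(I-P)z\Vert$ is the $(r+1)$-th singular value of $z$. By the min–max principle it is at most $\Vert U\Vert$, because $z$ and $U$ agree on the kernel of $\Lambda'$, which has codimension $r$. Hence

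$$\Vert R\Lambda'\Vert=\Vert(I-P)(z-U)\Vert\le2\Vert U\Vert=o_P(n).$$

The singular values of $\Lambda$ are $\Theta(\sqrt n)$, so $\Vert R\Vert=o_P(\sqrt n)$. Therefore $K:=F'PF=F'F-R'R$ satisfies $K/m\overset{P}{\to}\Sigma_F$, and $\Vert K^{-1}\Vert=O_P(1/n)$.

Now regress $z$ on $PF$. By Equation (2), the coefficients are

$$L:=z'PFK^{-1}=\Lambda+U'PFK^{-1}.$$

Since $PF=F-R$, Lemma 1 gives

$$\Vert L-\Lambda\Vert\le\Vert U\Vert\,\Vert F\Vert\,\Vert K^{-1}\Vert=o_P(\sqrt n),$$

$$\Vert(L-\Lambda)'v\Vert\le\Vert K^{-1}\Vert\big(\Vert F'Uv\Vert+\Vert R\Vert\,\Vert Uv\Vert\big)=o_P(1).$$

The columns of $z'P$, and hence those of $L$, lie in the column space of $\hat\Lambda$. By the first bound, $L$ has rank $r$ w.p.a.1, so its columns span that space. $\square$

### A.4 Replacing estimated loadings by true loadings

Let $s=1$ in case (a) of Assumption 1, and $s=\sqrt p$ in case (b). Define

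$$M=(L'L/p)^{-1/2},\qquad M_0=\Sigma_\Lambda^{-1/2},\qquad W=LM/s,\qquad W_0=\Lambda M_0/s.$$

Both $LM$ and $\hat\Lambda$ have orthogonal columns of length $\sqrt p$, and they span the same space. Thus $W=\hat\Lambda J/s$ for an orthogonal $J$. By Section A.1, the estimator and the test statistics may be computed from $W$.

From here on, $x,g,A,B,S,T$ refer to this $W$. The same symbols with subscript $0$ refer to the non-random matrix $W_0$.

**Lemma 3.** *For large $n$, the eigenvalues of $A_0$ and $B_0$ lie in $[c,C]$. Moreover, $A-A_0$, $B-B_0$ and $g-g_0$ are $o_P(1)$, and $x-x_0=o_P(1+\Vert x_0\Vert)$.*

Proof. Each $\Sigma\in\{\Sigma_X,\Sigma_Y\}$ satisfies

$$\Vert\Sigma\Vert\le Cs^2/p,\qquad\Lambda'\Sigma\Lambda\succeq cs^2I_r.\tag{S.1}$$

This is immediate in case (a). In case (b), $\Vert\Sigma\Vert\le\operatorname{tr}\Sigma=O(1)$, and $\rho=\Lambda\Sigma_F\Lambda'+\Sigma_e$ gives $\Lambda'\Sigma\Lambda\succeq(\Lambda'D\Lambda)\Sigma_F(\Lambda'D\Lambda)\succeq c(p^2/n)I_r$.

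By Lemma 2, $M=M_0+o_P(1)$ and $\Vert W-W_0\Vert=o_P(\sqrt p/s)$, while $\Vert W_0\Vert=O(\sqrt p/s)$. Together with (S.1), these prove the claims about $A_0,B_0,A,B$. Lemma 2 also gives $W'v=MM_0^{-1}W_0'v+o_P(1)$ for $v\in\{\hat\beta_X,\varepsilon\}$. This proves the remaining claims, since $g_0\sim N(0,\Omega_0)$ is $O_P(1)$. $\square$

## B Proof of Theorem 1: F-LIML

Here $s=1$, so $\Vert W_0'\beta_X\Vert\to\infty$. By Lemma 3, $\Vert x\Vert\overset{P}{\to}\infty$ and $x/\Vert x\Vert=u+o_P(1)$, where $u=W_0'\beta_X/\Vert W_0'\beta_X\Vert$ is non-random.

We have $Q(\theta_0)=O_P(1)$, whereas $\lim_{|\theta|\to\infty}Q(\theta)=x'A^{-1}x\overset{P}{\to}\infty$. Hence the minimum is attained w.p.a.1. Put $\delta=\hat\theta_F-\theta_0$ and $\hat\Omega=\Omega(\hat\theta_F)$. Then

$$\Vert g-\delta x\Vert^2\le\Vert\hat\Omega\Vert\,Q(\theta_0)\le O_P(1)(1+\delta^2).$$

Thus $|\delta|\,\Vert x\Vert\le O_P(1)(1+|\delta|)$. This forces $\delta\Vert x\Vert=O_P(1)$, and so $\hat\Omega=\Omega_0+o_P(1)$. The first-order condition now reads

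$$x'\hat\Omega^{-1}(g-\delta x)=-\hat\theta_F\,(g-\delta x)'\hat\Omega^{-1}A\hat\Omega^{-1}(g-\delta x)=O_P(1).$$

Dividing by $(x'\hat\Omega^{-1}x)^{1/2}$ gives

$$\hat V^{-1/2}\delta=\frac{u'\Omega_0^{-1}g_0}{(u'\Omega_0^{-1}u)^{1/2}}+o_P(1),$$

and the leading term is exactly standard normal. $\square$

To see why case (b) is excluded, take $r=1$ and $\theta_0=0$, so that $\hat\theta_F^2/\hat V=S^2T^2/(S^2+T^2)$. In case (b), $W_0'\beta_X=O(1)$. By Lemma 3, $(S,T)$ therefore converges in distribution along a subsequence to a pair of independent normal variables, the first of them standard. The limit of the ratio is almost surely smaller than the square of the first variable, so it is not $\chi_1^2$.

## C Proof of Theorem 2: Identification-robust tests

*True loadings.* The pair $(g_0,x_0)$ is Gaussian, with $\mathbb Eg_0=0$ and $\operatorname{Cov}(x_0,g_0)=-\theta_0A_0$. Hence $x_0+\theta_0A_0\Omega_0^{-1}g_0$ is independent of $g_0$ and has covariance $\Psi_0$. It follows that $S_0\sim N(0,I_r)$ is independent of $T_0$, which is normal with covariance $I_r$. Define

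$$\chi_1^2=(S_0'T_0)^2/\Vert T_0\Vert^2,\qquad\chi_{r-1}^2=\Vert S_0\Vert^2-\chi_1^2.$$

Given $T_0$, these are the squared lengths of the projections of a standard normal vector onto a line and its orthogonal complement. They are therefore independent chi-square variables, jointly independent of $T_0$. By Section A.1, $\mathcal Z_T$ is a non-random orthogonal transformation of $T_0$. So they are also jointly independent of $\mathcal Z_T$, and $\mathcal Z_T'\mathcal Z_T=\Vert T_0\Vert^2$.

*Estimated loadings.* The matrices defining $S$ and $T$ are continuous functions of the positive definite pair $(A,B)$, and $(A_0,B_0)$ stays in a compact set of such pairs. Lemma 3 thus gives $S-S_0=o_P(1)$ and $T-T_0=o_P(1+\Vert x_0\Vert)$.

Now $x_0=-\Psi_0^{1/2}T_0+O_P(1)$. Also $1/\Vert T_0\Vert=O_P(1)$, because the density of $T_0$ is bounded by $1$. Hence $T-T_0=o_P(\Vert T_0\Vert)$, and so

$$S=S_0+o_P(1),\qquad\frac{T}{\Vert T\Vert}=\frac{T_0}{\Vert T_0\Vert}+o_P(1),\qquad\frac{\Vert T\Vert}{\Vert T_0\Vert}\overset{P}{\to}1.\tag{S.2}$$

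Parts (i) and (ii) follow, since $S_0=O_P(1)$.

For Part (iii), the definition of $\psi$ gives $0\le\psi\le a+b$ and $(\psi-a)(\psi+t)=b\psi$, so $|\psi-a|\le b(a+b)/t$. Thus $\psi$ extends to a continuous function of $(a,\,b,\,1/(1+t))$ on $[0,\infty)^2\times[0,1]$. These three arguments are bounded in probability, and by (S.2) each changes by $o_P(1)$ when $(S_0,T_0)$ is replaced by $(S,T)$. Uniform continuity on compact sets gives Part (iii).

*Conditioning.* Let $\eta$ be the remainder in any one of Parts (i)–(iii). The bounded Lipschitz distance between the two conditional laws is at most $\mathbb E[\min(2,|\eta|)\mid\mathcal Z_T]$. The expectation of this bound tends to zero, which proves the final statement. $\square$

## D Other versions of the estimated loadings

### D.1 Known correlations

Suppose that $\hat\Lambda$ is computed from $\rho$ itself. Set $m=n$, and in Equation (2) use the matrices with $r+p$ rows

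$$F=\sqrt n\begin{pmatrix}\Sigma_F^{1/2}\\0\end{pmatrix},\qquad U=\sqrt n\begin{pmatrix}0\\\Sigma_e^{1/2}\end{pmatrix}.$$

Then $z'z/m=\rho$, $F'F/m=\Sigma_F$, $F'U=0$ and $\Vert U\Vert^4\le n^2\sum_{k,l}\tau_{kl}^2=O(n^3)$. The entries of $\Sigma_X$ and $\Sigma_Y$ are $O(1/n)$, so for $v\in\{\hat\beta_X,\varepsilon\}$,

$$\mathbb E\Vert Uv\Vert^2\le n\beta_X'\Sigma_e\beta_X+C\sum_{k,l}|\tau_{kl}|=O(n).$$

Lemma 1 therefore holds, and the rest of the proof is unchanged.

### D.2 Normalised factors

The supplement of Patel et al. uses $\hat\Lambda=z'\hat F/m$, where the columns of $\hat F/\sqrt m$ form an orthonormal basis for the range of $P$. Since $P=PFK^{-1}F'P$ w.p.a.1,

$$\hat\Lambda\hat\Lambda'=z'Pz/m=L(K/m)L'.$$

Hence $L(K/m)^{1/2}=\hat\Lambda J$ for an orthogonal $J$. The proof applies as written, with $M=(K/m)^{1/2}$ and $M_0=\Sigma_F^{1/2}$ in Section A.4.
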